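\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nystr\"om-Corrected SVRG: Global Linear-Quadratic Convergence\\ and Near-Optimal Second-Order Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Newton-type methods use approximate curvature to minimize ill-conditioned averages of $n$ convex functions. For the Nystr\"om-based methods of Singh, Tankariya and Yamada, the global guarantee needs epochs whose length is quadratic in the condition number $\kappa$. Their fast local guarantee, like later ones, holds in a neighborhood that does not grow with $n$. In this work, we use the Nystr\"om sketch both to precondition and to correct the variance-reduced gradient. The resulting method satisfies a linear-quadratic recursion from every starting point. Suppose that the objective is $\mu$-strongly convex, the component Hessians are $L$-Lipschitz, and the initial distance to the minimizer is at most $R$. Up to logarithms, an accelerated version then accesses the components $n+\sqrt{n\zeta/\mu}+n^{5/7}(LR/\mu)^{2/7}$ times, where $\zeta$ measures the Nystr\"om residual. Thus the radius of condition-number-free convergence grows from order $\mu/L$ to order $n\mu/L$, and the last term is smaller by a factor $n^{2/7}$ than for optimally accelerated Newton methods. The main tool is an inequality bounding the linearization error of a convex function's gradient by its Bregman divergence. For accurate sketches, we prove a lower bound for all randomized second-order methods that matches up to logarithms.
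\end{abstract}

\section{Introduction}
Training a convex model on $n$ samples leads to the problem
\begin{equation}\label{eq:obj}
\min_{w\in\R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w).
\end{equation}
Here each $f_i$ is convex with $\Lambda$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with minimizer $w_*$. Regularized logistic regression is a standard example. Let $L$ be the mean of the Lipschitz constants of the Hessians $\nabla^2 f_i$, and let $R$ bound the distance from the initial point to $w_*$. We write
\[
\kappa=\Lambda/\mu,\qquad \chi=LR/\mu .
\]
We measure cost in \emph{visits}, where a visit is an access to the first and second derivatives of one $f_i$ at one point. The notation $\tilde O$ hides powers of $\log(4\kappa)$.

First-order methods with variance reduction exploit the sum in \eqref{eq:obj}. To halve the error, SVRG \cite{svrg} needs $O(n+\kappa)$ visits and Katyusha \cite{katyusha} needs $O(n+\sqrt{n\kappa})$. Accelerated Newton methods \cite{ms,kg} exploit the continuity of the Hessian instead. They need order $\chi^{2/7}$ iterations to reach the region of quadratic convergence, which is optimal for a single function \cite{ass}. However, each iteration visits all $n$ components.

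Singh, Tankariya and Yamada \cite{nys} combine variance reduction with curvature. They form a Nystr\"om approximation $N$ from $m$ Hessian columns and precondition stochastic gradients by $(N+\rho I)^{-1}$. Their main result for Nystr\"om-SVRG \cite[Theorem 3]{nys} is global linear convergence. Its hypothesis forces an epoch length above $4\kappa^2(1+\Gamma/\rho)^2$, where $\Gamma\ge\|N\|$. They also state a linear-quadratic recursion \cite[Theorem 2]{nys}. It concerns full gradients and initial distance at most $\lambda_{\min}(\nabla^2f(w_*))/(8L_H)$, where $L_H$ is the Lipschitz constant of $\nabla^2 f$. Later work obtains condition-number-free local rates with stochastic gradients \cite{svrn,promise,sapphire}, in neighborhoods where $\chi=O(1)$.

We show that, for convex components, variance reduction divides the Lipschitz constant of the Hessian by $n$, just as it divides that of the gradient by $n$. In passes over the data, Katyusha replaces $\kappa^{1/2}$ by $(\kappa/n)^{1/2}$, and our method replaces $\chi^{2/7}$ by $(\chi/n)^{2/7}$. Table~\ref{tab} compares the bounds. For example, take $\kappa=\chi=n^2$ and an accurate sketch. Then Katyusha and accelerated Newton give $n^{3/2}$ and $n^{11/7}$, and we obtain $n^{9/7}$.

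\begin{table}[t]
\centering
\caption{Visits needed to reach error of order $\mu R^2$, up to logarithmic factors. The Nystr\"om residual $\zeta$ is defined in Section~\ref{sec:method} and Assumption~\ref{as:res}. It vanishes for $m=d$.}\label{tab}
\begin{tabular}{ll}
\toprule
Nystr\"om-SVRG \cite{nys} & $n+\kappa^2(1+\Gamma/\rho)^2$\\
Katyusha \cite{katyusha} & $n+\sqrt{n\kappa}$\\
Accelerated Newton, exact Hessians \cite{ms,kg} & $n+n\chi^{2/7}$\\
\midrule
Upper bound (Theorem~\ref{th:acc}) & $n+\min\{\sqrt{n\kappa},\ \sqrt{n\zeta/\mu}+n^{5/7}\chi^{2/7}\}$\\
Lower bound, exact Hessians (Theorem~\ref{th:low}) & $n+\min\{\sqrt{n\kappa},\ n^{5/7}\chi^{2/7}\}$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Contribution:} We prove three results.
\begin{itemize}
\item A corrected Nystr\"om-SVRG epoch satisfies a linear-quadratic recursion from any starting point, with stochastic gradients of batch size one. The epoch has at most $\tilde O(\kappa)$ steps (Theorem~\ref{th:epoch}).
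\item An accelerated version attains the bound in Table~\ref{tab}. In particular, if $\zeta\le n\mu$, then $\tilde O(1)$ passes halve the distance to $w_*$ throughout a ball of radius $n\mu/L$ (Theorem~\ref{th:acc}).
\item No randomized method does better by more than logarithmic factors when $\zeta\le n\mu$, even with exact component Hessians and unlimited memory (Theorem~\ref{th:low}).
\end{itemize}
To our knowledge, the dependence $n^{5/7}\chi^{2/7}$ is new.

\section{Proposed method}\label{sec:method}
We first describe one epoch and then an outer loop that accelerates it. We write $\|x\|_P^2=x^\top Px$ and $D_h(x',x)=h(x')-h(x)-\ip{\nabla h(x)}{x'-x}$.

\subsection{Nystr\"om-corrected SVRG}
Fix a snapshot $\tw$, and let $H_i=\nabla^2f_i(\tw)$ and $H=\nabla^2f(\tw)$.

\begin{definition}[Nystr\"om approximation and residuals]
Let $U$ have at most $m$ orthonormal columns, and set $\Pi=UU^\top$ and $\Pi^\perp=I-\Pi$. The Nystr\"om approximation of $H$ is
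\[
N=C(U^\top C)^\dagger C^\top,\qquad C=HU .
\]
\emph{Residuals} are any numbers $\zeta_i\ge\|\Pi^\perp H_i\Pi^\perp\|$. Their mean is denoted by $\bar\zeta$.
\end{definition}

By default, $U$ is a basis for the span of $m$ sampled Hessian columns. The analysis allows any rule for choosing $U$.

An epoch works in a ball $\B=\{w:\|w-\tw\|\le r\}$. Let $L_i$ be a Lipschitz constant of $\nabla^2 f_i$, and put
\begin{equation}\label{eq:delta}
\delta_i=\zeta_i+L_ir,\qquad \delta=\frac1n\sum_i\delta_i=\bar\zeta+Lr .
\end{equation}
If this gives $\delta>\Lambda$, we \emph{discard the sketch}: we set $\Pi=N=0$ and $\delta_i=\delta=\Lambda$. Hence $\delta=\min\{\Lambda,\bar\zeta+Lr\}$ in all cases.

To estimate $\nabla f(w)$, draw $i$ with probability $\delta_i/(n\delta)$ and return
\begin{equation}\label{eq:est}
\begin{aligned}
v(w)&=\nabla f(\tw)+\Pi H(w-\tw)+\frac{\delta}{\delta_i}\,e_i(w),\\
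e_i(w)&=\nabla f_i(w)-\nabla f_i(\tw)-\Pi H_i(w-\tw).
\end{aligned}
\end{equation}
Since $\Pi H=UC^\top$, no $d\times d$ matrix is stored. Sampling is uniform if common bounds are used for the $\zeta_i$ and the $L_i$. Control variates built from Hessians, including low-rank ones, were studied by Gower, Le Roux and Bach \cite{glb}.

The update is
\[
\Step(w,g,\rho)=\argmin_{u\in\B}\ \ip{g}{u}+\tfrac12\|u-w\|_{N+\rho I}^2 .
\]
It equals the update $w-(N+\rho I)^{-1}g$ used in \cite{nys} whenever that point lies in $\B$.

Algorithm~\ref{alg:epoch} applies these steps to $f$ plus an optional proximal term. Our variance bound is useful when the snapshot has a small gradient, and a small function value does not ensure this. The epoch therefore doubles a regularizer from stage to stage, following Allen-Zhu \cite{az}.

\begin{algorithm}[t]
\caption{Nystr\"om-corrected SVRG: $\textsc{Epoch}(\tw,y,\lambda)$}\label{alg:epoch}
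\begin{algorithmic}[1]
\STATE $q_0=\frac\lambda2\|\cdot-y\|^2$, $F=f+q_0$, $\sigma=\mu+\lambda$, $r=2\|\nabla F(\tw)\|/\sigma$; if $r=0$, return $\tw$
\STATE choose $U$; compute $N$, $\delta_i$ and $\delta$ by \eqref{eq:delta}, discarding the sketch if $\delta>\Lambda$
\STATE $J=\max\{0,\lceil\log_2(\delta/\sigma)\rceil\}$, $\rho=2\sigma+36000(J+1)^2\delta$, $\ell=\lceil1600\rho/\sigma\rceil$, $x_0=\tw$
\FOR{$j=0,\dots,J$}
\STATE if $j\ge1$, set $q_j=q_{j-1}+2^{j-2}\sigma\|\cdot-x_j\|^2$
\STATE $w_0=x_j$
\FOR{$t=1,\dots,\ell$}
\STATE $w_t=\Step\bigl(w_{t-1},\ v(w_{t-1})+\nabla q_j(w_{t-1}),\ 2^j\rho\bigr)$, with a fresh index in \eqref{eq:est}
\ENDFOR
\STATE $x_{j+1}=\frac1\ell\sum_{t=1}^\ell w_t$
\ENDFOR
\STATE $z=\Step\bigl(x_{J+1},\ \nabla(f+q_J)(x_{J+1}),\ 2^J\sigma-\mu+\delta\bigr)$
\STATE return whichever of $z$ and $\tw$ has the smaller value of $\|\nabla F\|$
\end{algorithmic}
\end{algorithm}

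\medskip\noindent{\bf Computational complexity:} An epoch makes four passes over the data and two visits per inner step. Two of the passes use $m$ Hessian-vector products per component. An inner step uses two component gradients and one such product. Given a thin eigendecomposition of $N$, it also takes $O(dm)$ arithmetic operations. If the ball constraint is active, it needs the root of one scalar equation, which we treat as exact. For linear models, a snapshot thus costs $O(ndm+dm^2)$ and a step costs $O(dm)$, as in \cite{nys}. The memory is $O(dm+n)$. We have not optimized the numerical constants.

\subsection{Accelerated Nystr\"om-corrected SVRG}
Algorithm~\ref{alg:round} is the accelerated proximal scheme of Monteiro and Svaiter \cite{ms}. Its weights are fixed in advance, as proposed by Kovalev and Gasnikov \cite{kg}. Each proximal problem is approached by repeatedly halving its regularizer, a device also used in \cite{mbr}.

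\begin{algorithm}[t]
\caption{One accelerated round: $\textsc{Round}(w,K)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE $x_0=z_0=w$, $A_0=0$
\FOR{$k=1,\dots,K$}
\STATE $A_k=4k^3/(\mu K^3)$, $\alpha_k=A_k-A_{k-1}$, $\lambda_k=A_k/\alpha_k^2$
\STATE $y_k=(A_{k-1}x_{k-1}+\alpha_kz_{k-1})/A_k$, $x=y_k$, $S=\max\{0,\lceil\log_2(\Lambda/\lambda_k)\rceil\}$
\FOR{$\lambda=2^S\lambda_k,\ 2^{S-1}\lambda_k,\dots,\lambda_k$}
\WHILE{$\|\nabla f(x)+\lambda(x-y_k)\|>\frac\lambda2\|x-y_k\|$}
\STATE $x=\textsc{Epoch}(x,y_k,\lambda)$
\ENDWHILE
\ENDFOR
\STATE $x_k=x$, $z_k=z_{k-1}-\alpha_k\nabla f(x_k)$
\ENDFOR
\STATE return $x_K$
\end{algorithmic}
\end{algorithm}

\subsection{Relation to column sampling and $\ell_2$ regularization}\label{sec:reg}
Suppose $H_i=H_i^0+\nu I$, where $H_i^0\succeq0$ and $\nu\ge0$ is the weight of an $\ell_2$ regularizer. Let $H^0$ be the mean of the $H_i^0$. Let $N^0$ be its Nystr\"om approximation from $m$ columns, as in \cite{nys}, and let $U$ span those columns. We may take $\zeta_i=\nu+\tr(\Pi^\perp H^0_i\Pi^\perp)$. Since $\Pi^\perp N^0=0$ and $N^0\preceq H^0$,
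\begin{equation}\label{eq:trace}
\bar\zeta=\nu+\tr\bigl(\Pi^\perp(H^0-N^0)\Pi^\perp\bigr)\le\nu+\tr(H^0-N^0).
\end{equation}
For linear models, $H_i^0$ has rank one and each $\zeta_i$ costs $O(dm)$.

Any trace-norm bound for the Nystr\"om method can be inserted in \eqref{eq:trace}; see \cite{gm} for uniformly sampled columns. If the columns are replaced by products with $m=2k+1$ Gaussian vectors, then $\E\tr(H^0-N^0)\le2\sum_{j>k}\lambda_j(H^0)$, with eigenvalues in decreasing order \cite{tyuc}. For $U=I$ we may take $\zeta_i=0$.

\section{Theoretical Analysis}
This section states the results. All proofs are in Appendix~\ref{app}.

\subsection{Assumptions and Lemmas}
\begin{assumption}\label{as:cvx}
Every $f_i$ is $C^2$ and satisfies $0\preceq\nabla^2f_i\preceq\Lambda I$ on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:sc}
The average satisfies $\nabla^2f\succeq\mu I$ on $\R^d$, with $\mu>0$.
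\end{assumption}
\begin{assumption}\label{as:lip}
The Hessian of $f_i$ is $L_i$-Lipschitz in operator norm, with $L_i\in(0,\infty]$. We set $L=\frac1n\sum_iL_i$.
\end{assumption}
\begin{assumption}\label{as:res}
At every snapshot, the conditional expectation of $\bar\zeta$ given the past is at most $\zeta$.
\end{assumption}

The first two assumptions are the hypotheses on $f$ in \cite[Theorem 3]{nys}. The last two can always be met with $L=\infty$ and $\zeta=\Lambda$, so our results cover that whole class. A finite $L$ is a stronger requirement than Lipschitz continuity of $\nabla^2 f$ alone. Section~\ref{sec:low} shows that the gain in $n$ is impossible under the weaker requirement.

The first lemma is the source of the improvement.

\begin{lemma}\label{lem:key}
Let $h:\R^d\to\R$ be convex with $M$-Lipschitz Hessian, $0<M<\infty$. For all $x$ and $p$,
\[
\|\nabla h(x+p)-\nabla h(x)-\nabla^2h(x)p\|^2\le4M\|p\|\,D_h(x+p,x).
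\]
\end{lemma}

Taylor's theorem bounds the left side by $M^2\|p\|^4/4$, which is quadratic in $M$. Lemma~\ref{lem:key} is linear in $M$. It has the form of the co-coercivity inequality behind SVRG, with $2M\|p\|$ in place of $\Lambda$.

The directions missed by the sketch obey a similar bound.

\begin{lemma}\label{lem:tail}
In the setting of Lemma~\ref{lem:key}, let $\Pi^\perp$ be an orthogonal projector and let $a=\|\Pi^\perp\nabla^2h(x)\Pi^\perp\|+M\|p\|$. Then
\[
\|\Pi^\perp(\nabla h(x+p)-\nabla h(x))\|^2\le3a\,D_h(x+p,x).
\]
\end{lemma}

Consequently, the single number $\delta$ controls both the preconditioner and the noise.

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{as:cvx} and~\ref{as:lip}, every $w\in\B$ satisfies
\[
\|\nabla^2f(w)-N\|\le\delta,\qquad \E v(w)=\nabla f(w),\qquad \E\|v(w)-\nabla f(w)\|^2\le7\delta\,D_f(w,\tw).
\]
\end{lemma}

\subsection{Convergence analysis of Nystr\"om-corrected SVRG}
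\begin{theorem}\label{th:epoch}
Let Assumptions~\ref{as:cvx}--\ref{as:lip} hold, and let $w^+=\textsc{Epoch}(\tw,y,\lambda)$ for arbitrary $\tw$, $y$ and $\lambda\ge0$. The value $\mu=0$ is also allowed if $\lambda>0$. Conditionally on the sketch,
\begin{equation}\label{eq:epoch}
\bigl(\E\|\nabla F(w^+)\|^2\bigr)^{1/2}\le\frac12\min\Bigl\{1,\frac\delta\sigma\Bigr\}\|\nabla F(\tw)\|,
\end{equation}
and the epoch has $O\bigl((1+\delta/\sigma)\log^3(2+\delta/\sigma)\bigr)$ inner steps.

In particular, for $\lambda=0$ and $g=\nabla f(\tw)$,
\begin{equation}\label{eq:lq}
\bigl(\E\|\nabla f(w^+)\|^2\bigr)^{1/2}\le\min\Bigl\{\frac12\|g\|,\ \frac{\bar\zeta}{2\mu}\|g\|+\frac{L}{\mu^2}\|g\|^2\Bigr\},
\end{equation}
with $\tilde O\bigl(\min\{\kappa,\ 1+\bar\zeta/\mu+L\|g\|/\mu^2\}\bigr)$ inner steps. After $\tau$ such epochs,
\[
\E[f(\tw_\tau)-f(w_*)]\le\kappa\,4^{-\tau}\,(f(\tw_0)-f(w_*)).
\]
\end{theorem}

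The classical analysis of an approximate Newton step gives a contraction when $L\|g\|/\mu^2$ and $\|H-N\|/\mu$ are below small constants. An epoch of $\tilde O(n)$ visits contracts whenever $L\|g\|/\mu^2\le n$ and $\bar\zeta/\mu\le n$.

An $\ell_2$ regularizer can also be passed to Algorithm~\ref{alg:epoch} through $\lambda$. This removes $\nu$ from \eqref{eq:trace}, and \eqref{eq:epoch} then gives quadratic convergence whenever the Nystr\"om approximation is exact.

\subsection{Convergence analysis of the accelerated method}
The following is our main result. Let $\omega=\log_2(4\kappa)$.

\begin{theorem}\label{th:acc}
Let Assumptions~\ref{as:cvx}--\ref{as:res} hold, let $\|w-w_*\|\le R$, and put $\chi=LR/\mu$. For any integer $K\ge1$, the output $w'$ of $\textsc{Round}(w,K)$ satisfies almost surely
\[
f(w')-f(w_*)\le\mu R^2/8,\qquad \|w'-w_*\|\le R/2 .
\]
In expectation, the round uses $O(\omega K)$ epochs and
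\[
O\Bigl(\omega^4K+\omega^3\min\Bigl\{\frac\kappa K,\ \frac{\zeta}{\mu K}+\frac{\chi}{K^{5/2}}\Bigr\}\Bigr)
\]
inner steps.

For $0<\epsilon<1$, run $T=\lceil\log_4(1/\epsilon)\rceil$ successive rounds, with
\[
K_s=\Bigl\lceil\min\bigl\{\sqrt{\kappa/n},\ \sqrt{\zeta/(n\mu)}+(2^{-s}\chi/n)^{2/7}\bigr\}\Bigr\rceil,\qquad s=0,\dots,T-1 .
\]
The final error is at most $\epsilon\mu R^2/2$, and the expected number of visits is
\begin{equation}\label{eq:main}
O\Bigl(\omega^4\Bigl[nT+\min\Bigl\{T\sqrt{n\kappa},\ T\sqrt{n\zeta/\mu}+n^{5/7}\chi^{2/7}\Bigr\}\Bigr]\Bigr).
\end{equation}
\end{theorem}

\subsection{Closeness to the optimal complexity}\label{sec:low}
\begin{theorem}\label{th:low}
Fix $n\ge1$, $\Lambda\ge\mu>0$ and finite $L,R>0$. There is a dimension $d$ with the following property. Consider any randomized algorithm that makes at most
\[
\tfrac1{660}\bigl(n+\min\{\sqrt{n\kappa},\ n^{5/7}\chi^{2/7}\}\bigr)
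\]
adaptive queries, each returning the value, gradient and Hessian of one component at one point of $\R^d$. Then there is an instance satisfying Assumptions~\ref{as:cvx}--\ref{as:lip}, with all $L_i=L$ and $\|w_*\|\le R$, on which its output $\hat w$ obeys $f(\hat w)-f(w_*)\ge\mu R^2/2$ with probability at least $1/3$.
\end{theorem}

Theorems~\ref{th:acc} and~\ref{th:low} determine the second-order oracle complexity of \eqref{eq:obj} jointly in $n$, $\kappa$ and $\chi$, up to logarithms of $\kappa$ and $1/\epsilon$. Any sketch with $\zeta\le n\mu$ attains it. We do not claim that the term $\sqrt{n\zeta/\mu}$ is optimal for a given $m$.

In the hard instances, $\nabla^2f$ is Lipschitz with constant $L_H=L/n$. If only $L_H$ is constrained, the lower bound therefore has order $n+\min\{\sqrt{n\kappa},\,n(L_HR/\mu)^{2/7}\}$. In that class one cannot improve the polynomial dependence achieved by the better of Katyusha and accelerated Newton.

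\section{Related work}
\noindent{\bf Preconditioned variance reduction:} The closest successors of \cite{nys} are PROMISE \cite{promise} and SAPPHIRE \cite{sapphire}; see also SVRN \cite{svrn}. The global rates in PROMISE depend on a quadratic regularity ratio, which measures the relative variation of the Hessian. For all three methods, the radius of fast local convergence tabulated in \cite{sapphire} is independent of $n$. They subsample the Hessian, so their snapshots need fewer Hessian-vector products than ours or those of \cite{nys}. Rates governed by the tail of the spectrum, like our term in $\zeta$, were obtained for ridge regression in \cite{gos}. Our contribution is the dependence on $L$.

\medskip\noindent{\bf Hessian-corrected gradients:} Besides \cite{glb}, such estimators appear in variance-reduced cubic Newton methods \cite{zxg,cdj}, where the variance is bounded through Taylor's theorem. With that bound in place of Lemma~\ref{lem:key}, our argument would need order $(Lr/\sigma)^2$ inner steps. It would then enlarge the radius by only $\sqrt n$. The proof of Lemma~\ref{lem:key} applies the classical gradient inequality for nonnegative smooth functions, associated with Glaeser \cite{glaeser}, to a Bregman divergence with fixed displacement.

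\medskip\noindent{\bf Global Newton methods and lower bounds:} For generalized self-concordant losses, other global guarantees are available \cite{mbr}. They use different parameters and are not comparable with \eqref{eq:main}. Our hard instance combines the cubic chain of \cite{ass} with the random hidden directions of \cite{ws}. Arjevani and Shamir \cite{as} proved a bound of order $n+\sqrt{n\kappa}$ for second-order methods on quadratic finite sums. It restricts how component Hessians may be combined and does not apply to Algorithm~\ref{alg:epoch}.

\section{Conclusion}
We used a Nystr\"om sketch as both a preconditioner and a control variate. For convex components, the remaining variance behaves as if the smoothness constant were the sketch residual plus $L$ times the distance from the snapshot. This gives a global linear-quadratic recursion and a region of fast convergence that is $n$ times larger. It also gives the optimal number of component visits up to logarithms. The results are theoretical. Removing the logarithms and finding practical constants remain open.

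\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Fix $p\ne0$ and let the base point vary:
\[
\varphi(y)=D_h(y+p,y)=h(y+p)-h(y)-\ip{\nabla h(y)}{p}.
\]
By convexity, $\varphi\ge0$ on $\R^d$. Its gradient is the quantity to be bounded:
\[
\nabla\varphi(y)=\bigl[\nabla h(y+p)-\nabla h(y)\bigr]-\nabla^2h(y)p .
\]
The bracket has Jacobian $\nabla^2h(y+p)-\nabla^2h(y)$, of norm at most $M\|p\|$. The last term is also $M\|p\|$-Lipschitz in $y$. Thus $\nabla\varphi$ is Lipschitz with constant $\beta=2M\|p\|$, and
\[
0\le\varphi\bigl(x-\nabla\varphi(x)/\beta\bigr)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2\beta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
Write $y=\nabla h(x+p)-\nabla h(x)$, $Y=\|\Pi^\perp y\|$ and $D=D_h(x+p,x)$. Assume $Y>0$ and let $e=\Pi^\perp y/Y$. Then $e^\top\nabla^2h(x+sp)e\le a$ for $s\in[0,1]$.

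First suppose $Y\le2a\|p\|$. Put $t=Y/(2a)\le\|p\|$, so that $Mt\le a$. The function $D_h(\cdot,x)$ is nonnegative and has gradient $y$ at $x+p$. Taylor's theorem gives
\[
0\le D_h(x+p-te,x)\le D-tY+\frac{at^2}2+\frac{Mt^3}6\le D-tY+\frac23at^2=D-\frac{Y^2}{3a}.
\]

Now suppose $Y>2a\|p\|$. Let $\bar H=\int_0^1\nabla^2h(x+sp)\,ds$, so that $y=\bar Hp$. Since $D=\int_0^1(1-s)\,p^\top\nabla^2h(x+sp)p\,ds$,
\[
p^\top\bar Hp-2D=\int_0^1(2s-1)\,p^\top\bigl[\nabla^2h(x+sp)-\nabla^2h(x+p/2)\bigr]p\,ds\le\frac{M\|p\|^3}6 .
\]
By the Cauchy--Schwarz inequality for $\bar H\succeq0$,
\[
Y^2=(e^\top\bar Hp)^2\le a\,p^\top\bar Hp\le2aD+\frac{a^2\|p\|^2}6\le2aD+\frac{Y^2}{24}.
\]
Hence $Y^2\le3aD$ in this case too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}
\begin{proof}
Suppose the sketch is kept. For every $x$,
\[
x^\top(H-N)x=\min_c\|x+Uc\|_H^2\in\bigl[0,\|\Pi^\perp x\|_H^2\bigr].
\]
So $0\preceq H-N\preceq\Pi^\perp H\Pi^\perp\preceq\bar\zeta I$. Also $\|\nabla^2f(w)-H\|\le Lr$ on $\B$, which proves the first claim.

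With $p=w-\tw$, we have the orthogonal decomposition
\[
e_i(w)=\Pi\bigl[\nabla f_i(w)-\nabla f_i(\tw)-H_ip\bigr]+\Pi^\perp\bigl[\nabla f_i(w)-\nabla f_i(\tw)\bigr].
\]
Lemmas~\ref{lem:key} and~\ref{lem:tail} give
\[
\|e_i(w)\|^2\le(7L_ir+3\zeta_i)D_{f_i}(w,\tw)\le7\delta_iD_{f_i}(w,\tw).
\]
If the sketch is discarded, the first claim is $\|\nabla^2f\|\le\Lambda$. The bound $\|e_i(w)\|^2\le7\delta_iD_{f_i}(w,\tw)$ then follows from the standard inequality $\|\nabla f_i(w)-\nabla f_i(\tw)\|^2\le2\Lambda D_{f_i}(w,\tw)$.

In both cases,
\[
\E\Bigl[\frac\delta{\delta_i}e_i(w)\Bigr]=\frac1n\sum_ie_i(w)=\nabla f(w)-\nabla f(\tw)-\Pi Hp,
\]
so $v(w)$ is unbiased. Its variance is at most $\frac1n\sum_i\frac\delta{\delta_i}\|e_i(w)\|^2\le7\delta D_f(w,\tw)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:epoch}}
\begin{proof}
Let $g=\nabla F(\tw)\ne0$. Put
\[
\sigma_j=2^j\sigma,\qquad\rho_j=2^j\rho,\qquad P_j=N+\rho_jI,\qquad G_j=f+q_j .
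\]
Then $\nabla^2G_j=\nabla^2f+(\sigma_j-\mu)I\succeq\sigma_jI$. Let $u_j$ minimize $G_j$ over $\B$; it is determined before stage $j$ starts. Define
\[
\gamma_j(w)=G_j(w)-G_j(u_j),\qquad\Delta_j=\gamma_j(x_{j+1}),\qquad\Delta_{-1}=\|g\|^2/(2\sigma).
\]

\emph{Step 1: deterministic bounds.} For $j\ge1$, we have $G_j\ge G_{j-1}$, with equality at $x_j$. Therefore
\begin{equation}\label{eq:start}
\gamma_j(x_j)\le\Delta_{j-1},\qquad G_j(u_j)\le G_{j-1}(u_{j-1})+\Delta_{j-1}.
\end{equation}
The first inequality also holds for $j=0$, by strong convexity. Since $F\le G_j$, $F(\tw)\ge G_0(u_0)$ and $\|g\|r=4\Delta_{-1}$, every $w\in\B$ satisfies
\begin{equation}\label{eq:breg}
D_f(w,\tw)\le D_F(w,\tw)\le F(w)-F(\tw)+\|g\|r\le\gamma_j(w)+\sum_{i=0}^{j-1}\Delta_i+4\Delta_{-1}.
\end{equation}
Lemma~\ref{lem:var} and $\sigma_j+\delta\le\rho_j/2$ imply that, on $\B$,
\begin{equation}\label{eq:metric}
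\nabla^2G_j\preceq P_j-\frac{\rho_j}2I,\qquad
P_j\preceq\nabla^2G_j+(\delta+\rho_j)I\preceq\frac{3\rho}{2\sigma}\nabla^2G_j .
\end{equation}
Optimality of $u_j$ gives $D_{G_j}(x_j,u_j)\le\gamma_j(x_j)$. With the second part of \eqref{eq:metric}, this yields
\begin{equation}\label{eq:init}
\tfrac12\|x_j-u_j\|_{P_j}^2\le\frac{3\rho}{2\sigma}\Delta_{j-1}.
\end{equation}

\emph{Step 2: one stage.} Write $\xi=v(w_{t-1})-\nabla f(w_{t-1})$, $\hat g=\nabla G_j(w_{t-1})+\xi$ and $p=w_t-w_{t-1}$. By \eqref{eq:metric} and $-\ip\xi p-\frac{\rho_j}4\|p\|^2\le\|\xi\|^2/\rho_j$,
\[
G_j(w_t)\le G_j(w_{t-1})+\ip{\hat g}{p}+\tfrac12\|p\|_{P_j}^2+\|\xi\|^2/\rho_j .
\]
The minimizing property of $w_t$ gives
\[
\ip{\hat g}{p}+\tfrac12\|p\|_{P_j}^2\le\ip{\hat g}{u_j-w_{t-1}}+\tfrac12\|w_{t-1}-u_j\|_{P_j}^2-\tfrac12\|w_t-u_j\|_{P_j}^2 .
\]
Put $\theta=7\delta/\rho$. Taking expectations, and using convexity and Lemma~\ref{lem:var}, we get
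\[
\E\gamma_j(w_t)\le\tfrac12\E\bigl[\|w_{t-1}-u_j\|_{P_j}^2-\|w_t-u_j\|_{P_j}^2\bigr]+2^{-j}\theta\,\E D_f(w_{t-1},\tw).
\]
Let $\Sigma=\sum_{t=1}^\ell\E\gamma_j(w_t)$. Summing over $t$ and applying \eqref{eq:start}, \eqref{eq:breg} and \eqref{eq:init},
\[
\Sigma\le\frac{3\rho}{2\sigma}\E\Delta_{j-1}+2^{-j}\theta\Bigl[\Sigma+\E\Delta_{j-1}+\ell\Bigl(\sum_{i=0}^{j-1}\E\Delta_i+4\Delta_{-1}\Bigr)\Bigr].
\]
We have $\theta\le1/2$ and $4\rho/(\sigma\ell)\le1/400$. Jensen's inequality gives $\E\Delta_j\le\Sigma/\ell$. Hence
\begin{equation}\label{eq:rec}
\E\Delta_j\le\frac1{400}\E\Delta_{j-1}+2^{1-j}\theta\Bigl(\sum_{i=0}^{j-1}\E\Delta_i+4\Delta_{-1}\Bigr).
\end{equation}

\emph{Step 3: solving the recursion.} The choice of $\rho$ gives $20\theta\le1/(256(J+1)^2)$. We claim that
\[
\E\Delta_j\le\bigl(400^{-j-1}+20\theta\,2^{-j}\bigr)\Delta_{-1},\qquad -1\le j\le J .
\]
This is clear for $j=-1$. If it holds below $j$, then the sum in \eqref{eq:rec} is at most $(1/399+40\theta)\Delta_{-1}\le\Delta_{-1}$. So \eqref{eq:rec} gives the claim for $j$, with $10.1$ in place of $20$.

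Let $b_j=\sqrt{2\sigma_j\Delta_j}$. The claim implies
\begin{equation}\label{eq:sumb}
\sum_{j=0}^J(\E b_j^2)^{1/2}\le\Bigl(\frac1{20}\sum_{j\ge0}200^{-j/2}+(J+1)\sqrt{20\theta}\Bigr)\|g\|\le\frac{\|g\|}8 .
\end{equation}

\emph{Step 4: the last step.} Write $x=x_{J+1}$ and $Q=N+(\sigma_J-\mu+\delta)I$. On $\B$ we have $0\preceq Q-\nabla^2G_J\preceq2\delta I$, and so $Q\succeq\sigma_JI$. The minimizing property of $z$ then gives $G_J(z)\le G_J(x)-\frac12\|z-x\|_Q^2$. It follows that $\sigma_J\|z-x\|\le b_J$.

The vector $\eta=-\nabla G_J(x)-Q(z-x)$ lies in the normal cone of $\B$ at $z$, and
\[
\|\nabla G_J(z)+\eta\|\le2\delta\|z-x\|\le2(\delta/\sigma_J)\,b_J .
\]
Define
\[
s=\nabla F(z)+\eta=\nabla G_J(z)+\eta-\sum_{j=1}^J\sigma_{j-1}(z-x_j).
\]
If $J=0$, then $\delta\le\sigma$ and $\|s\|\le2(\delta/\sigma)b_0$.

If $J\ge1$, then $\sigma<\delta\le\sigma_J$. For $1\le i\le J$, strong convexity and \eqref{eq:start} give
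\[
\sigma_i\|x_{i+1}-x_i\|\le\sigma_i\|x_{i+1}-u_i\|+\sigma_i\|x_i-u_i\|\le b_i+\sqrt2\,b_{i-1}.
\]
Expand each $z-x_j$ into consecutive differences and use $\sum_{j=1}^i\sigma_{j-1}\le\sigma_i$. This yields
\[
\|s\|\le2b_J+b_J+\sum_{i=1}^J(b_i+\sqrt2\,b_{i-1}).
\]
In both cases $\|s\|\le4\min\{1,\delta/\sigma\}\sum_{j=0}^Jb_j$. By Minkowski's inequality and \eqref{eq:sumb},
\[
(\E\|s\|^2)^{1/2}\le\tfrac12\min\{1,\delta/\sigma\}\|g\| .
\]

\emph{Step 5: removing the constraint.} We show that $\|\nabla F(w^+)\|\le\|s\|$ always, which proves \eqref{eq:epoch}. If $\|s\|\ge\|g\|$, this follows from the last line of the algorithm.

Otherwise, let $w_F$ be the unconstrained minimizer of $F$. Then $\|w_F-\tw\|\le\|g\|/\sigma=r/2$. Since $\ip\eta{z-w_F}\ge0$,
\[
\sigma\|z-w_F\|^2\le\ip{\nabla F(z)}{z-w_F}\le\|s\|\,\|z-w_F\| .
\]
Thus $\|z-w_F\|<r/2$, and $z$ is interior to $\B$. So $\eta=0$ and $s=\nabla F(z)$, as required.

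The number of inner steps is $(J+1)\ell$, which has the stated order. For $\lambda=0$ we have $\delta=\min\{\Lambda,\bar\zeta+2L\|g\|/\mu\}$, giving \eqref{eq:lq}. The last assertion follows by iterating \eqref{eq:lq} and using
\[
2\mu(f(w)-f(w_*))\le\|\nabla f(w)\|^2\le2\Lambda(f(w)-f(w_*)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:acc}}
\begin{proof}
\emph{Step 1: cost of iteration $k$.} Condition on the past and write $y=y_k$. Let $p_\lambda$ minimize $F_\lambda=f+\frac\lambda2\|\cdot-y\|^2$, and put $d_\lambda=\|p_\lambda-y\|$. Adding the inequalities $F_\lambda(p_\lambda)\le F_\lambda(p_{\lambda'})$ and $F_{\lambda'}(p_{\lambda'})\le F_{\lambda'}(p_\lambda)$ shows that $d_\lambda$ is nonincreasing in $\lambda$. If $y=w_*$, no epoch is run, so assume $d_\lambda>0$.

The bound $\|x-p_\lambda\|\le\|\nabla F_\lambda(x)\|/\lambda$ has two consequences.
\begin{enumerate}
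\item[(a)] The while loop exits once $\|\nabla F_\lambda(x)\|\le\lambda d_\lambda/3$, because then $\|x-y\|\ge2d_\lambda/3$.
\item[(b)] At exit, $\|x-p_\lambda\|\le\frac12\|x-y\|$, and hence $\frac23d_\lambda\le\|x-y\|\le2d_\lambda$.
\end{enumerate}
Each while loop starts with $\|\nabla F_\lambda(x)\|\le4\lambda d_\lambda$. For the first loop, $\lambda\ge\Lambda$ and $\|\nabla F_\lambda(y)\|\le(\Lambda+\lambda)d_\lambda$. For later loops, the exit test and (b) give
\[
\|\nabla F_{\lambda/2}(x)\|\le\lambda\|x-y\|\le2\lambda d_\lambda\le4(\lambda/2)d_{\lambda/2}.
\]
By \eqref{eq:epoch}, (a) and Markov's inequality, a loop runs more than $t$ epochs with probability at most $144\cdot4^{-t}$. Its expected number of epochs is therefore $O(1)$.

Let $r_k=d_{\lambda_k}$. An epoch never increases the gradient norm, so every epoch in iteration $k$ has radius $r\le8d_\lambda\le8r_k$. By Assumption~\ref{as:res}, its value of $\delta$ has conditional mean at most $\min\{\Lambda,\zeta+8Lr_k\}$. Also $\sigma\ge\lambda$ and $J+1\le\omega$. We sum over the geometric sequence of values of $\lambda$. Iteration $k$ then uses, in conditional expectation, $O(S+1)$ epochs and
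\begin{equation}\label{eq:prox}
O\Bigl(\omega^3\Bigl[S+1+\frac{\min\{\Lambda,\zeta+Lr_k\}}{\lambda_k}\Bigr]\Bigr)
\end{equation}
inner steps. In particular, it terminates almost surely.

\emph{Step 2: the potential of \cite{ms}.} Let
\[
\Phi_k=A_k(f(x_k)-f(w_*))+\tfrac12\|z_k-w_*\|^2,\qquad g_k=\nabla f(x_k).
\]
By convexity and the definition of $y_k$, the first term of $\Phi_k$ exceeds that of $\Phi_{k-1}$ by at most
\[
\ip{g_k}{A_kx_k-A_{k-1}x_{k-1}-\alpha_kw_*}=A_k\ip{g_k}{x_k-y_k}+\alpha_k\ip{g_k}{z_{k-1}-w_*}.
\]
The second term changes by $-\alpha_k\ip{g_k}{z_{k-1}-w_*}+\frac12\alpha_k^2\|g_k\|^2$. Since $\alpha_k^2=A_k/\lambda_k$, the exit test gives
\[
\Phi_k-\Phi_{k-1}\le\frac{A_k}{2\lambda_k}\Bigl(\|g_k+\lambda_k(x_k-y_k)\|^2-\lambda_k^2\|x_k-y_k\|^2\Bigr)\le-\frac38A_k\lambda_k\|x_k-y_k\|^2 .
\]
Now $\Phi_0\le R^2/2$ and $A_K=4/\mu$. Hence $f(x_K)-f(w_*)\le\mu R^2/8$, and strong convexity gives $\|x_K-w_*\|\le R/2$. With (b), we also obtain almost surely
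\begin{equation}\label{eq:move}
\sum_{k=1}^KA_k\lambda_kr_k^2\le3R^2 .
\end{equation}

\emph{Step 3: cost of a round.} We have $\alpha_k\le12k^2/(\mu K^3)$, and so $1/\lambda_k\le36k/(\mu K^3)$. It follows that $S+1=O(\omega)$ and
\[
\sum_{k=1}^K\frac1{\lambda_k}\le\frac{36}{\mu K},\qquad\frac1{A_k\lambda_k^3}\le\frac{108^2}{\mu^2K^6}.
\]
By \eqref{eq:move} and the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^K\frac{r_k}{\lambda_k}\le\frac{108\sqrt3\,R}{\mu K^{5/2}} .
\]
Summing \eqref{eq:prox} over $k$ and taking expectations proves the bound for one round.

\emph{Step 4: restarts.} Round $s$ starts within distance $2^{-s}R$ of $w_*$. Its parameter $K_s$ satisfies
\[
\frac\kappa{K_s}\le nK_s\qquad\text{or}\qquad\frac\zeta{\mu K_s}+\frac{2^{-s}\chi}{K_s^{5/2}}\le2nK_s .
\]
An epoch costs $O(n)$ visits in addition to its inner steps. So round $s$ costs $O(\omega^4nK_s)$ visits in expectation. Summing over $s$, with $\sum_s2^{-2s/7}=O(1)$, gives \eqref{eq:main}. The final error is at most $\mu(2^{1-T}R)^2/8\le\epsilon\mu R^2/2$.
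\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
\begin{proof}
We construct a distribution of instances on which every deterministic algorithm fails with probability at least $1/3$. Averaging over the random seed then proves the theorem. Let $T$ be the query budget, and put
\[
K=\Bigl\lfloor\min\Bigl\{\Bigl(\frac\kappa{242n}\Bigr)^{1/2},\Bigl(\frac\chi{864n}\Bigr)^{2/7}\Bigr\}\Bigr\rfloor .
\]
Then $T\le(n+16n(K+1))/660$.

If $K=0$, then $T\le n/3$. Take $d=1$ and $f_i(w)=\frac\mu2w^2$. Add $\pm n\mu Rw$, with a uniform sign, to one uniformly chosen component, so that $w_*=\mp R$. The algorithm misses this component with probability at least $2/3$. Its output is then independent of the sign, and its error is at least $\mu R^2/2$ with conditional probability at least $1/2$.

From now on $K\ge1$, and so $T\le nK/20$.

\emph{Step 1: the instance.} Set
\[
a=\frac R{\sqrt K},\qquad b=\frac a{2K},\qquad c=\frac{96n\mu K^{7/2}}R .
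\]
Then $9c\le L$ and $cb=48n\mu K^2$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(s)=\min\{s,b\}$ for $s\ge0$.

Draw a uniformly random orthonormal system $u_1,\dots,u_K\in\R^d$. Independently, draw independent uniform indices $i_1,\dots,i_K\in\{1,\dots,n\}$. Put $z_0(w)=a$, $z_t(w)=\ip{u_t}w$ and $[w]=\sqrt{a^2+\|w\|^2}$. Define
\[
g_t(w)=z_{t-1}(w)-z_t(w)-\beta[w],\qquad f_i(w)=\mu\|w\|^2+c\sum_{t:\,i_t=i}\psi(g_t(w)).
\]
We call $\psi\circ g_t$ link $t$. The number $\beta>0$ is chosen small in terms of $n$ and $K$, and then $d$ is chosen large.

\emph{Step 2: the assumptions hold.} The first three derivatives of $[w]$ have norms at most $1$, $1/[w]$ and $O(1/[w]^2)$. Also $g_t\le\sqrt2[w]$. Hence $0\le\psi'(g_t)\le\sqrt2b[w]$ and $0\le\psi''\le b\le[w]$. For a unit vector $e$ and small $\beta$,
\[
\|\nabla g_t\|\le\tfrac32,\qquad\sum_t\ip{\nabla g_t}e^2\le(2+\beta\sqrt K)^2\le5,
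\]
and
\begin{equation}\label{eq:link}
e^\top\nabla^2(\psi\circ g_t)e=\psi''(g_t)\ip{\nabla g_t}e^2-\beta\,\psi'(g_t)\,e^\top(\nabla^2[w])e .
\end{equation}
The subtracted term lies in $[0,\sqrt2b\beta]$. Taking $\sqrt2Kcb\beta\le\mu$, we obtain
\[
\mu I\preceq\nabla^2f_i\preceq(2\mu+5cb)I\preceq\Lambda I .
\]
The function $\psi''$ is $1$-Lipschitz. Along any unit-speed line, the derivative of \eqref{eq:link} therefore exists almost everywhere. Its absolute value is at most $\frac32\ip{\nabla g_t}e^2+O(\beta)$, with an absolute implied constant. So any sum of distinct links has a Hessian with Lipschitz constant at most $\frac{15}2+O(K\beta)\le9$. Thus $\nabla^2f_i$ is $L$-Lipschitz, and $\nabla^2f$ is $(L/n)$-Lipschitz.

\emph{Step 3: the last direction is needed.} All links vanish at $a\sum_tu_t$, so $f(w_*)\le\mu R^2$. Since $f(w)\ge\mu\|w\|^2$, this also gives $\|w_*\|\le R$.

Suppose $|z_K(w)|\le\beta[w]/2$. If $\|w\|>2R$, then $f(w)\ge4\mu R^2$. Otherwise $[w]\le3R$, and for small $\beta$,
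\[
\sum_tg_t(w)\ge a-3(K+1)\beta R\ge a/2=Kb .
\]
As $\psi$ is convex and nondecreasing,
\[
f(w)\ge\frac cnK\psi(b)=\frac{cKb^3}{6n}=2\mu R^2 .
\]
In either case $f(w)-f(w_*)\ge\mu R^2$.

\emph{Step 4: links are found slowly.} Consider a simulated oracle with a counter $k$, initially $0$. On a query $(i,w)$, it first increases $k$ by one if $k<K$ and $i=i_{k+1}$. It then answers as if only links $1,\dots,k$ were present. For the analysis, extend the run beyond $T$ queries by cycling through all components.

When the counter reaches $k<K$, the index $i_{k+1}$ is uniform and independent of the history. The answers do not depend on it until it is queried. So the next increase takes at most $n/2$ queries with conditional probability at most $1/2$.

By Markov's inequality, with probability at least $4/9$, fewer than $9K/10$ of the increases are this fast. In that event, reaching $K$ takes more than $nK/20\ge T$ queries. Hence the counter is below $K$ at output with probability at least $4/9$.

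\emph{Step 5: the simulation is faithful.} Treat the output as query $T+1$. Fix a query number and a value $k$. The event that the counter equals $k$ just before this query depends only on $i_1,\dots,i_K$ and $u_1,\dots,u_k$. On that event, the query point $w$ also depends only on these variables.

Given these variables, each $u_t$ with $t>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Markov's inequality,
\[
\Pr\bigl(|z_t(w)|\ge\beta[w]/2\bigr)\le\frac4{\beta^2(d-K)} .
\]
Choose $d$ so that $4K(T+1)/(\beta^2(d-K))\le1/9$. Then, with probability at least $8/9$, every simulated query satisfies $|z_t(w)|<\beta[w]/2$ for all $t>k$.

On this event, $g_t(w)<0$ for $t\ge k+2$, so these links vanish near $w$. Link $k+1$ belongs to $f_i$ only if $i=i_{k+1}$, and the simulated oracle then includes it. By induction, the simulated and true runs coincide.

With probability at least $4/9-1/9=1/3$, the runs coincide and the counter is below $K$ at output. Then $|z_K(\hat w)|<\beta[\hat w]/2$, and Step 3 gives $f(\hat w)-f(w_*)\ge\mu R^2$.
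\end{proof}

\end{document}
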